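\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Cov{{\rm Cov}}
\def\Var{{\rm Var}}
\def\DD{\mathcal{D}}
\def\HH{\mathcal{H}}
\def\II{\mathcal{I}}
\def\JJ{\mathcal{J}}
\def\KK{\mathcal{K}}
\def\NN{\mathcal{N}}
\def\OO{\mathcal{O}}
\def\UU{\mathcal{U}}
\def\mb{\overline{m}}

\begin{document}

\begin{center}
{\LARGE\bf The exact likelihood of a tempered fractional Brownian motion with drift}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{1cm}
{\bf Abstract.}~~We consider the process $X_t=\mu t+\sigma B_{H,\lambda}(t)$ on a bounded interval, where $B_{H,\lambda}$ is a tempered fractional Brownian motion of the first or second kind and $H\in(0,1)$. One path determines $\sigma$ and $H$. We compute the likelihood of the remaining parameters $\mu$ and $\lambda$, that is, the density of the law of $X$ with respect to the law of a fractional Brownian motion. It is a Girsanov exponential, whose kernel is an explicit series built from one solution of the third Painlev\'e equation. We also obtain the fundamental martingale of $B_{H,\lambda}$, the maximum likelihood estimator of $\mu$, and closed formulas for the Fisher information matrix at every horizon. Finally, we determine the power envelope for testing $\lambda=0$ against $\lambda>0$. Each of its points is attained asymptotically from discrete observations when $\mu$, $\sigma$ and $H$ are unknown.

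\section{Introduction}
\label{Sec.1}

A tempered fractional Brownian motion (tfBm) $B_{H,\lambda}$ resembles a fractional Brownian motion (fBm) with Hurst index $H$ on time scales shorter than $1/\lambda$, and its increments lose their memory on longer ones. The process of the first kind is due to Meerschaert and Sabzikar \cite{MS}, and that of the second kind to Sabzikar and Surgailis \cite{SS}. They serve as models for turbulent velocities and other data whose spectrum follows a power law only above some frequency (see \cite{AMS,BDS}). We study the model
\begin{equation}\label{Model}
X_t=\mu t+\sigma B_{H,\lambda}(t),\qquad 0\le t\le T,
\end{equation}
with $H\in(0,1)$ and $\lambda\ge0$. The value $\lambda=0$ gives the fBm.

Inference for tfBms has been developed by means of wavelets \cite{BDS}, quadratic test statistics \cite{MSB} and least squares \cite{MRD}. El Omari and Nadarajah \cite{EN} recently proposed moment estimators for all the parameters of \eqref{Model}. The quadratic variations of one path determine $\sigma$ and $H$ (see \cite{EN,Gl}), but $\mu$ and $\lambda$ cannot be recovered on a bounded interval, however fine the sampling. To know how much a record of length $T$ says about them, and which statistics extract this information, one needs the likelihood.

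For the fBm, likelihood inference rests on the fundamental martingale $\int_0^t (x(t-x))^{1/2-H}dX_x$ of Molchan and Golosov \cite{MG} (see \cite{KL,NVV}). Its derivation exploits self-similarity, which tempering destroys. General theory gives the equivalence of the laws of the tfBm and the fBm on $[0,T]$ \cite{vZ}. It also shows that the density is a Girsanov exponential with some Volterra kernel \cite{Hi,So}. To our knowledge, neither this kernel nor the fundamental martingale of the tfBm has been identified. For the mixed fBm, another process without self-similarity, the martingale is defined through an integral equation \cite{CCK}.

In this work we identify both objects, for both kinds of tfBm and all $H\in(0,1)$. Our main result, Theorem \ref{TH2}, gives the likelihood of $(\mu,\lambda)$. All the ingredients are computed from a single solution of the third Painlev\'e equation, specified by explicit data at the origin. The Fisher information for $\log\lambda$ turns out to be a polynomial in $\lambda T$, this solution and its conjugate momentum, except in one elementary case (Theorem \ref{TH3}).

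The link between Bessel kernels and Painlev\'e equations is not ours. Using a method of Latta \cite{La}, Myers \cite{My} reduced an integral equation on an interval with kernel $K_0$ to the third Painlev\'e equation. Atas and Bogomolny \cite{AB} extended this to kernels built from $K_\nu$, and theirs is the closest earlier work on the analytic side. Related Toeplitz determinants are studied in \cite{CIK}. Our proofs combine Latta's idea with Krein's spectral method, which was applied to the fBm in \cite{DZ}, and with the deformation argument used for semi-classical orthogonal polynomials \cite{Ma}. The testing problem is treated along the lines of the unit root theory of \cite{ERS}.

Section \ref{Sec.2} defines the kernels and states their analytic properties. Section \ref{Sec.3} deals with the fundamental martingale and the drift $\mu$. In Section \ref{Sec.4} we derive the likelihood and the Fisher information, and in Section \ref{Sec.5} the optimal tests. Section \ref{con} contains closing comments. Two technical lemmas are proved in Appendix A, and the kernels are computed in Appendix B.

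All filtrations are completed. The letter $c$ without subscript denotes a constant that may change from line to line.

\section{Preliminary results}
\label{Sec.2}

Put $\gamma=1$ for the tfBm of the first kind and $\gamma=0$ for that of the second kind, and let
\begin{equation*}
s=\gamma+H-\tfrac12,\qquad w_\lambda(\omega)=\frac{\abs{\omega}^{2\gamma}}{(\lambda^2+\omega^2)^{s}}.
\end{equation*}
Then $B_{H,\lambda}$ is the centered Gaussian process with stationary increments such that (see \cite{MS,SS})
\begin{equation}\label{var}
\E B_{H,\lambda}(t)^2=\frac{\Gamma(H+1/2)^2}{2\pi}\int_\R\frac{\abs{e^{i\omega t}-1}^2}{\omega^2}\,w_\lambda(\omega)\,d\omega .
\end{equation}
For both kinds $w_0(\omega)=\abs{\omega}^{1-2H}$. Except in Section \ref{Sec.5}, we regard $\sigma$ and $H$ as known and choose the unit of $X$ so that $\sigma\Gamma(H+1/2)=1$. We write $\P_{\mu,\lambda}$ for the law of $X$ on $C[0,T]$.

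A compactly supported distribution $f$ will be identified with its transform $F(p)=\int e^{px}f(x)dx$. For a compact interval $J$, let $\HH(J)$ be the space of real distributions supported in $J$ that belong to the $L^2$-Sobolev space of order $1/2-H$. Set
\begin{equation*}
\langle F,G\rangle_\lambda=\frac1{2\pi}\int_\R F(i\omega)G(-i\omega)w_\lambda(\omega)\,d\omega,\qquad \norm{F}_\lambda^2=\langle F,F\rangle_\lambda .
\end{equation*}
By Lemma \ref{LEMA1}, these norms are all equivalent on $\HH(J)$, and step functions are dense. So for $F\in\HH[0,T]$ the Wiener integral $X(F)=\int f\,dX$ is defined. Under $\P_{\mu,\lambda}$ it is Gaussian with mean $\mu F(0)$ and variance $\norm{F}_\lambda^2$. A rapidly convergent sequence of step functions gives one version that is valid for all $(\mu,\lambda)$.

Next we introduce the special functions. Consider the polynomial
\begin{equation*}
h=a\,(v+2sy-vy^2)-v^2y^2-(1-2H)vy
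\end{equation*}
and the Hamiltonian system $ay'=\partial_vh$, $av'=-\partial_yh$ for functions $y(a)$ and $v(a)$. Explicitly,
\begin{equation}\label{PIII}
\begin{cases}
ay'=a(1-y^2)-(2vy+1-2H)\,y,\\
av'=2a(vy-s)+(2vy+1-2H)\,v.
\end{cases}
\end{equation}
Eliminating $v$ gives the third Painlev\'e equation
\begin{equation*}
(ay'/y)'=(4s-2H)y+(2-2H)y^{-1}+a(y^2-y^{-2}).
\end{equation*}

\begin{lemma}\label{LEM1}
The system \eqref{PIII} has exactly one solution such that
\begin{equation}\label{init}
\lim_{a\downarrow0}\frac{y(a)}a=\frac1{2-2H},\qquad
\lim_{a\downarrow0}\frac{v(a)}{a^{1-2H}}=v_0:=\frac{4^Hs\,\Gamma(\gamma+1/2)\Gamma(H)}{\Gamma(s+1)\Gamma(1-H)^2}.
\end{equation}
Near the origin, these two ratios are convergent power series in $a^{2-2H}$ and $a^{2H}$. The solution exists on all of $(0,\infty)$, and $y>0$ there.
\end{lemma}

From now on $(y,v)$ is this solution, $h=h(a)$ is evaluated along it, and
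\begin{equation*}
m=vy,\qquad \mb=2s-m.
\end{equation*}
Define functions $c_n,d_n,e_n$ of $a$ by $c_0=d_0=e_0=1$, $e_{-1}=0$ and, for $n\ge1$,
\begin{equation}\label{rec}
\begin{cases}
r_n=\left(n-H+\dfrac m2\right)e_{n-1}+\dfrac{a^2}4e_{n-2}-\dfrac a{2y}d_{n-1},\\[2mm]
d_n=\dfrac{ay\mb\,e_{n-1}-2mr_n}{4n},\qquad e_n=d_n+r_n,\qquad c_n=d_n+\dfrac m2e_{n-1}.
\end{cases}
\end{equation}
For $0<x<t$, put $z=2x/t-1$, evaluate the coefficients at $a=\lambda t/2$, and set
\begin{align}
\rho_\lambda(t)&=\frac{\sqrt\pi}{\Gamma(1-H)}\left(\frac t4\right)^{1/2-H}\exp\left(\int_0^{\lambda t/2}\frac{m(u)}u\,du\right),\label{rho}\\
g_\lambda(t,x)&=\rho_\lambda(t)\left(\frac t4\right)^{1/2-H}\sum_{n\ge0}\frac{d_n\,(1-z^2)^{n+1/2-H}}{\Gamma(n+3/2-H)},\label{g}\\
\beta_\lambda(t,x)&=-\frac2t\left(\frac t4\right)^{1/2-H}\sum_{n\ge1}\frac{(c_n+d_nz)\,(1-z^2)^{n-1/2-H}}{\Gamma(n+1/2-H)}.\label{beta}
\end{align}
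When $\lambda=0$ we take $m=0$ and $c_n=d_n=0$ for $n\geq1$. Then $\beta_0=0$, and $g_0(t,x)=(x(t-x))^{1/2-H}/\Gamma(2-2H)$ is the kernel of \cite{MG,NVV}.

For real $r$, let $K_t(\cdot,r)\in\HH[0,t]$ be the reproducing kernel, defined by $\langle K_t(\cdot,r),F\rangle_\lambda=F(r)$ for all $F\in\HH[0,t]$. The next lemma is the analytic core of the paper.

\begin{lemma}\label{LEM2}
Each series in \eqref{g}--\eqref{beta} converges and equals $(1-z^2)^{1/2-H}$ times an entire function of $z$. For every $\lambda\ge0$ there are entire functions $P_t^\lambda(p)$, jointly continuous in $t>0$ and $p$, with the following properties.
\begin{itemize}
\item[]{\rm\textbf{(i)}} $K_t(p,r)=\int_0^tP^\lambda_u(p)P^\lambda_u(r)\,du$ and $P_t^\lambda(0)=\rho_\lambda(t)$. If $\lambda>0$, then with $a=\lambda t/2$,
\begin{equation*}
K_t(0,0)=\frac{\lambda t+2\mb y}{(1+2\gamma)\lambda}\,\rho_\lambda(t)^2 .
\end{equation*}
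\item[]{\rm\textbf{(ii)}} The functions $g_\lambda(t,\cdot)$ and $\beta_\lambda(t,\cdot)$ belong to $\HH[0,t]$, with transforms $K_t(\cdot,0)$ and $P_t^0-P_t^\lambda$, respectively. Moreover, $\Vert P_t^0-P_t^\lambda\Vert_0^2\le c\,t^{3-4H}$ for $t\le T$.
\item[]{\rm\textbf{(iii)}} The map $\lambda\mapsto P_t^0-P_t^\lambda$ is smooth from $(0,\infty)$ to $\HH[0,t]$. With $a=\lambda t/2$,
\begin{equation*}
\Vert\partial_\lambda P_t^\lambda\Vert_\lambda^2=\frac y{4\lambda}\left[v^2(1+\varpi)+\mb^2(1-\varpi)\right].
\end{equation*}
Here $\varpi(a)\in[-1,1]$ satisfies $1-\varpi=\OO(a^2)$ as $a\downarrow0$, and
\begin{equation}\label{varpi}
\varpi'=\frac{1-\varpi}y-(1+\varpi)y,\qquad (1-s)\varpi=a\left(\frac1y-y\right)+s-2\gamma-m .
\end{equation}
\end{itemize}
\end{lemma}

Lemmas \ref{LEM1} and \ref{LEM2} are proved in Appendix B.

\begin{remark}\label{REM1}
If $\gamma=1$ and $H=1/2$, then $B_{H,\lambda}$ is a stationary Ornstein--Uhlenbeck process minus its initial value. Here $s=1$, $v=1$, $y=a/(1+a)$, and the series terminate:
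\begin{equation*}
\rho_\lambda(t)=1+\frac{\lambda t}2,\quad g_\lambda(t,x)=1+\frac{\lambda t}2+\frac{\lambda^2x(t-x)}2,\quad \beta_\lambda(t,x)=-\lambda\,\frac{1+\lambda x}{2+\lambda t}.
\end{equation*}
These are the kernels that one gets by filtering the unobserved initial value.
\end{remark}

\section{Estimation of the drift parameter $\mu$}
\label{Sec.3}

Define
\begin{equation*}
M_t^\lambda=\int_0^tg_\lambda(t,x)\,dX_x,\qquad Q_\lambda(t)=\int_0^t\rho_\lambda(u)^2du .
\end{equation*}

\begin{theorem}\label{TH1}
Let $\lambda\ge0$. Under $\P_{\mu,\lambda}$ we have:
\begin{itemize}
\item[]{\rm\textbf{(i)}} The process $M^\lambda-\mu Q_\lambda$ is a centered Gaussian martingale with bracket $Q_\lambda$, and it generates the same filtration as $X$.
\item[]{\rm\textbf{(ii)}} For known $\lambda$, the maximum likelihood estimator of $\mu$ is $\widehat\mu_\lambda=M_T^\lambda/Q_\lambda(T)$. Its law is $\NN(\mu,1/Q_\lambda(T))$, and it has minimal variance among unbiased estimators. For $\lambda>0$,
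\begin{equation}\label{Q}
Q_\lambda(T)=\frac{\lambda T+2(\mb y)(\lambda T/2)}{(1+2\gamma)\lambda}\,\rho_\lambda(T)^2 .
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
{\rm\textbf{(i)}} By Lemma \ref{LEM2}, $M_t^\lambda=X(K_t(\cdot,0))$ and $K_t(0,0)=Q_\lambda(t)$. Thus $M^\lambda_t$ has mean $\mu Q_\lambda(t)$ and variance $Q_\lambda(t)$. For $u\le t$, the difference $K_t(\cdot,0)-K_u(\cdot,0)$ is orthogonal to $\HH[0,u]$. This is the martingale property in the filtration of $X$.

For $u\le t\le T$ we have
\begin{equation*}
\langle K_u(\cdot,r),K_t(\cdot,r')\rangle_\lambda=K_u(r',r)=\int_0^uP^\lambda_x(r)P^\lambda_x(r')\,dx .
\end{equation*}
The kernels span a dense subspace of $\HH[0,T]$. Hence $K_t(\cdot,r)\mapsto1_{[0,t]}P^\lambda_\cdot(r)$ extends to an isometry from $(\HH[0,T],\norm{\cdot}_\lambda)$ into $L^2(0,T)$. Its range contains the functions $1_{[0,t]}\rho_\lambda$, which are total because $\rho_\lambda>0$. So the isometry is onto, and the elements $K_t(\cdot,0)$, $t\le T$, are total in $\HH[0,T]$. As $T$ is arbitrary, the two filtrations coincide.

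For later use, note that the reproducing property gives the inverse isometry:
\begin{equation}\label{U}
(\UU_\lambda\phi)(p)=\int_0^T\phi(t)P_t^\lambda(p)\,dt,\qquad X(\UU_\lambda\phi)=\int_0^T\frac{\phi(t)}{\rho_\lambda(t)}\,dM_t^\lambda .
\end{equation}

{\rm\textbf{(ii)}} The reproducing property also gives $\Cov(X_t,M_T^\lambda)=t$ for $t\le T$. By the Cameron--Martin formula,
\begin{equation*}
\frac{d\P_{\mu,\lambda}}{d\P_{0,\lambda}}=\exp\left(\mu M_T^\lambda-\frac{\mu^2}2Q_\lambda(T)\right).
\end{equation*}
This is maximal at $\widehat\mu_\lambda$, whose variance equals the Cram\'er--Rao bound. Formula \eqref{Q} is part of Lemma \ref{LEM2}(i).
\end{proof}

\begin{remark}
For the first kind, the estimator $X_T/T$ of \cite{EN} has variance of order $T^{-2}$. In contrast, $\Var(\widehat\mu_\lambda)\le12\lambda^{-2s}T^{-3}$, the usual rate for a trend in stationary noise. To see this, take $f(x)=x(T-x)$ in $Q_\lambda(T)\ge F(0)^2/\norm F_\lambda^2$ and use $w_\lambda\le\lambda^{-2s}\omega^2$.
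\end{remark}

\section{Likelihood and information for the parameters $(\mu,\lambda)$}
\label{Sec.4}

Let $W_t=\int_0^t\rho_0(u)^{-1}dM_u^0$ be the Molchan--Golosov transform of the observed path. It involves neither $\mu$ nor $\lambda$, and it is a Brownian motion under the law $\P_{0,0}$ of the fBm.

\begin{theorem}\label{TH2}
Let $\mu\in\R$, $\lambda\ge0$, and set
\begin{equation*}
b_t=\mu\rho_\lambda(t)+\int_0^t\beta_\lambda(t,x)\,dX_x ,
\end{equation*}
with $\rho_\lambda$ and $\beta_\lambda$ given by \eqref{rho} and \eqref{beta}. Under $\P_{\mu,\lambda}$, the process $\widetilde W_t=W_t-\int_0^tb_u\,du$ is a Brownian motion that generates the filtration of $X$. The laws $\P_{\mu,\lambda}$ and $\P_{0,0}$ are equivalent, and
\begin{equation}\label{LIK}
L(\mu,\lambda):=\frac{d\P_{\mu,\lambda}}{d\P_{0,0}}=\exp\left(\int_0^Tb_t\,dW_t-\frac12\int_0^Tb_t^2\,dt\right).
\end{equation}
\end{theorem}

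\begin{proof}
Put $R_t=P_t^0-P_t^\lambda$. By Lemma \ref{LEM2}, $b_t=\mu\rho_\lambda(t)+X(R_t)$, the map $t\mapsto R_t\in\HH[0,T]$ is weakly continuous on $(0,T]$, and
\begin{equation}\label{HS}
\int_0^T\norm{R_t}_0^2\,dt\le c\int_0^Tt^{3-4H}dt<\infty .
\end{equation}
By \eqref{U}, $\UU_01_{[0,t]}-\UU_\lambda1_{[0,t]}$ equals the Bochner integral $\int_0^tR_u\,du$, since both sides have the same value at every $p$. Applying $X(\cdot)$ gives
\begin{equation*}
\widetilde W_t=X(\UU_\lambda1_{[0,t]})-\mu\int_0^t\rho_\lambda(u)\,du=\int_0^t\frac{d(M^\lambda_u-\mu Q_\lambda(u))}{\rho_\lambda(u)} .
\end{equation*}
The first assertion now follows from Theorem \ref{TH1}(i).

By the equivalence of norms, the identity $X(\UU_0\phi)=\int\phi\,dW$ holds under every $\P_{\mu,\lambda}$, with second moment at most $c\int\phi^2$. Since $\UU_0$ maps $L^2(0,t)$ onto $\HH[0,t]$, the paths $X$ and $W$ are non-anticipative functions of each other, and these functions do not depend on $(\mu,\lambda)$. Moreover,
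\begin{equation*}
b_t=\mu\rho_\lambda(t)+\int_0^tk(t,u)\,dW_u,\qquad k(t,\cdot)=\UU_0^{-1}R_t ,
\end{equation*}
and $k\in L^2([0,T]^2)$ by \eqref{HS}. Approximating $k$ rapidly by step Volterra kernels, we realize $b$ as one measurable non-anticipative functional of $W$ under both $\P_{\mu,\lambda}$ and $\P_{0,0}$. Under both laws, $\E\int_0^Tb_t^2dt<\infty$.

We now use \cite[Theorem 7.7]{LS}. It states that if $dW=b(W)dt+d\widetilde W$, and $\int_0^Tb_t^2dt$ is almost surely finite under the law of $W$ and under the Wiener measure, then these two measures are equivalent with density \eqref{LIK}. Passing from $W$ back to $X$ finishes the proof.
\end{proof}

The Fisher information matrix is the covariance matrix of the score, that is, of the mean square gradient of $\log L$.

\begin{theorem}\label{TH3}
Let $\lambda>0$ and $a=\lambda T/2$. The Fisher information matrix of $(\mu,\lambda)$ is diagonal. Its entries are $Q_\lambda(T)$, given by \eqref{Q}, and $\lambda^{-2}\II(a)$, where for $s\ne1$
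\begin{equation}\label{INFO}
\II(a)=\frac{h^2+4s(1-H)(h-m)+(1-2s)m^2-4s^2a^2}{4(1-s)} .
\end{equation}
In the remaining case $s=1$, which is that of Remark \ref{REM1},
\begin{equation*}
\II(a)=a-\frac{3a}{2(1+a)}+\frac{1-(1+a)e^{-2a}}{2(1+a)^2}.
\end{equation*}
\end{theorem}

\begin{proof}
By Lemma \ref{LEM2}(iii) and \eqref{init}, $\Vert\partial_\lambda P_t^\lambda\Vert_\lambda^2\le c\,t^{3-4H}$ on $(0,T]$, locally uniformly in $\lambda>0$. So $b$ is continuously differentiable in $(\mu,\lambda)$ as an element of $L^2(dt\otimes d\P)$. As $b$ is Gaussian, $\log L$ is differentiable in mean square, with score $\int_0^T\nabla b_t\,d\widetilde W_t$. Because $P_t^\lambda(0)=\rho_\lambda(t)$,
\begin{equation*}
\partial_\mu b_t=\rho_\lambda(t),\qquad \partial_\lambda b_t=\mu\,\partial_\lambda P_t^\lambda(0)-X(\partial_\lambda P_t^\lambda).
\end{equation*}
The first derivative is deterministic. The second is centered, with variance $\Vert\partial_\lambda P_t^\lambda\Vert_\lambda^2$. By the It\^o isometry the matrix is diagonal, with entries $Q_\lambda(T)$ and $\lambda^{-2}\II(a)$, where $\II(0)=0$ and
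\begin{equation}\label{Iprime}
2\II'=y(v^2+\mb^2)+\varpi\,y(v^2-\mb^2).
\end{equation}

It remains to integrate \eqref{Iprime}. Since \eqref{PIII} is Hamiltonian, $h'=\partial_ah=v+\mb y$. Also $m'=v-\mb y$. Using $vy=m$ and $m+\mb=2s$, we get
\begin{align*}
y(v^2+\mb^2)&=sh'+(m-s)m', & y(v^2-\mb^2)&=(m-s)h'+sm',\\
(1-y^2)(v^2-\mb^2)&=h'^2-4s^2, & ah'&=h+m^2+(1-2H)m .
\end{align*}
Insert the second relation of \eqref{varpi} into \eqref{Iprime} and use $2s-2\gamma=2H-1$. This yields
\begin{align*}
2(1-s)\II'&=(1-s)\left[sh'+(m-s)m'\right]+a(h'^2-4s^2)\\
&\qquad+(s-2\gamma-m)\left[(m-s)h'+sm'\right]\\
&=\left[h+2s(1-H)\right]h'+\left[(1-2s)m-2s(1-H)\right]m'-4s^2a .
\end{align*}
Both $h$ and $m$ vanish at the origin by \eqref{init}, so \eqref{INFO} follows.

If $s=1$, then $v=1$ and $y=1-\zeta$ with $\zeta=1/(1+a)$. The only solution of the differential equation in \eqref{varpi} that is bounded at the origin is $\varpi=(1-(1+a)e^{-2a})/a$. Then \eqref{Iprime} reads $2\II'=2-3\zeta^2-2\zeta^3+(2\zeta+\zeta^2)e^{-2a}$, which integrates to the stated expression.
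\end{proof}

\begin{remark}
Let $s\neq0$. Whittle's long-record approximation $\frac T{4\pi}\int(\partial_\lambda\log w_\lambda)^2d\omega$ amounts to replacing $\II(a)$ by $s^2a$. For short records, \eqref{Iprime} and \eqref{init} give instead
\begin{equation*}
\II(a)\sim\frac{v_0^2}{8(1-H)^2}\,a^{4-4H},\qquad a\downarrow0 .
\end{equation*}
Thus, as $\lambda T\to0$, the approximation overstates the information by an unbounded factor if $H<3/4$, and understates it by an unbounded factor if $H>3/4$.
\end{remark}

\section{Optimal tests of $\lambda=0$ against $\lambda>0$}
\label{Sec.5}

We assume $s\ne0$, since otherwise the law of $X$ does not depend on $\lambda$. The scale $\sigma$ is now arbitrary, and the previous formulas are applied to $X/(\sigma\Gamma(H+1/2))$. A test is called invariant if it is unchanged when a multiple of $t$ is added to $X_t$. Equivalently, it depends only on $Y_t=X_t-tX_T/T$. Put
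\begin{equation}\label{Lambda}
\Lambda=L(0,\lambda)\sqrt{\frac{Q_0(T)}{Q_\lambda(T)}}\,\exp\left(\frac{(M_T^\lambda)^2}{2Q_\lambda(T)}-\frac{(M_T^0)^2}{2Q_0(T)}\right).
\end{equation}
Fix $\alpha\in(0,1)$. Let $\ell_\alpha$ be a $(1-\alpha)$-quantile of $\Lambda$ under $\P_{0,0}$, and set $\pi_H(\lambda T)=\P_{0,\lambda}(\Lambda>\ell_\alpha)$. This depends only on $H$ and $\lambda T$, because $B_{H,\lambda}(T\,\cdot)$ has the law of $T^HB_{H,\lambda T}$.

\begin{theorem}\label{TH4}
The function $\pi_H$ is the power envelope, in the following sense.
\begin{itemize}
\item[]{\rm\textbf{(i)}} Every invariant test of $\lambda=0$ of level $\alpha$, based on any observations in $[0,T]$, has power at most $\pi_H(\lambda T)$ at $\lambda>0$, even if $\sigma$ and $H$ are known. The function $\pi_H$ is nondecreasing, is smaller than $1$, and tends to $1$ at infinity.
\item[]{\rm\textbf{(ii)}} Fix $\kappa>0$ and let $T=T_n$ be arbitrary. There are invariant tests based on $X_{jT/n}$, $0\le j\le n$, which use none of $\mu$, $\sigma$, $H$, and have the following property. For all $(\mu,\sigma,H)$, as $n\to\infty$, the rejection probability tends to $\alpha$ if $\lambda=0$, and to $\pi_H(\kappa)$ if $\lambda=\kappa/T$.
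\end{itemize}
\end{theorem}

\begin{proof}
{\rm\textbf{(i)}} The Gaussian space of $Y$ is $\{X(F):F(0)=0\}$. Hence, under $\P_{0,\lambda}$, the variable $\widehat\mu_\lambda$ is independent of $Y$, and $X_T/T-\widehat\mu_\lambda$ is a function of $Y$. The conditional density of $X_T/T$ given $Y$, at the observed value, is therefore
\begin{equation*}
\sqrt{Q_\lambda(T)/(2\pi)}\,\exp\left(-Q_\lambda(T)\,\widehat\mu_\lambda^2/2\right).
\end{equation*}
Dividing $L(0,\lambda)$ by the ratio of these densities at $\lambda$ and at $0$ shows that $\Lambda$ is the likelihood ratio of $Y$.

The function $w_\lambda-w_0$ has a strict constant sign for $\omega\neq0$, so $\Var(Y_{T/2})$ differs under the two hypotheses. Thus $\log\Lambda$ is a nonconstant element of the sum of the Wiener chaoses of order at most two, and its law has no atoms. The Neyman--Pearson lemma gives the bound, and the equivalence of the laws gives $\pi_H<1$.

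Now take $\lambda=1$ and let $T$ vary. An invariant test on a short interval is also one on a longer interval, so $\pi_H$ is nondecreasing. By the ergodic theorem, the average of $(X_{j+2}-2X_{j+1}+X_j)^2$ has different almost sure limits under the two hypotheses. Hence $\pi_H(T)\to1$.

{\rm\textbf{(ii)}} Our tests will also be unchanged when the data are multiplied by a positive constant. By scaling, we may therefore take $T=1$, $\mu=0$, $\lambda\in\{0,\kappa\}$ and a fixed $\theta=(\sigma,H)$.

Let $\widehat\theta_n$ be the estimator of \cite{Co,IL} based on quadratic variations of second differences at two scales. It ignores the drift and is scale equivariant. For the fBm, $\widehat\theta_n-\theta=\OO_\P(n^{-1/2}\log n)$. By Theorem \ref{TH2}, under both hypotheses $\widehat\theta_n$ lies in $\Theta_n=\{\theta':\abs{\theta'-\theta}\le n^{-1/4}\}$ with probability tending to one.

Choose integers $k=k_n\to\infty$ with $k=n^{o(1)}$. Put $t_j=\lfloor jn/k\rfloor/n$ and $Y^{(n)}=(Y_{t_j})_{0<j<k}$. Let $\Sigma_\lambda(\theta')$ be the covariance matrix of $Y^{(n)}$ under $(\theta',\lambda)$. Let $\Lambda_n(\theta')$ be the likelihood ratio of $Y^{(n)}$ for $(\theta',\kappa)$ against $(\theta',0)$, and let $\Psi_{n,\theta'}$ be its distribution function under $(\theta',0)$. We reject when
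\begin{equation*}
\Psi_{n,\widehat\theta_n}\big(\Lambda_n(\widehat\theta_n)\big)>1-\alpha ,
\end{equation*}
and we accept if $\widehat\theta_n$ falls outside the parameter space.

First, $\Lambda_n(\theta)=\E_{0,0}(\Lambda\mid Y^{(n)})\to\Lambda$ in $L^1(\P_{0,0})$. Indeed, the mesh tends to zero, the paths are continuous, and bounded continuous functions of finitely many values of $Y$ are dense among the integrable functions of $Y$.

Next, $\sum u_jY_{t_j}$ is the integral of a step function $f$ with jump $-u_j$ at $t_j$. Testing $f$ against smooth bumps of width of order $1/k$ gives $\abs{u_j}\le ck^2\norm F_\lambda$. Thus $\Vert\Sigma_\lambda(\theta)^{-1}\Vert\le ck^5$. By \eqref{var}, the entries of $\Sigma_\lambda(\theta')$ are uniformly Lipschitz in $\theta'$ near $\theta$. So, uniformly in $\theta'\in\Theta_n$,
\begin{equation*}
\Sigma_\lambda(\theta)^{-1/2}\Sigma_\lambda(\theta')\Sigma_\lambda(\theta)^{-1/2}=I+\OO(k^6n^{-1/4}).
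\end{equation*}
The log-densities of $Y^{(n)}$ under $(\theta',\lambda)$ and $(\theta,\lambda)$ therefore differ by at most
\begin{equation*}
ck^6n^{-1/4}\left(k+\vert\Sigma_\lambda(\theta)^{-1/2}Y^{(n)}\vert^2\right).
\end{equation*}
By the equivalence of norms, this bound has mean $\OO(k^7n^{-1/4})=o(1)$ under both hypotheses.

Consequently, uniformly in $\theta'\in\Theta_n$, we have $\Lambda_n(\theta')\to\Lambda$ in probability, and the total variation distance between the laws of $Y^{(n)}$ under $(\theta',0)$ and $(\theta,0)$ tends to zero. The null distribution function $\Psi$ of $\Lambda$ is continuous, so $\sup_{\theta'\in\Theta_n}\Vert\Psi_{n,\theta'}-\Psi\Vert_\infty\to0$. The test statistic thus converges to $\Psi(\Lambda)$ in probability under both hypotheses. Under the null hypothesis this limit is uniformly distributed, and by equivalence it has no atom under the alternative. The two limits follow.
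\end{proof}

\section{Conclusions}
\label{con}

We have computed the likelihood of a tfBm with drift on an interval of any length, for both kinds of tempering and all $H\in(0,1)$. The fundamental martingale, the Girsanov kernel and the Fisher information all come from the solution of \eqref{PIII}--\eqref{init}. The statistic \eqref{Lambda} is the benchmark for tests of tempering, and not knowing $\sigma$ and $H$ costs no power in the limit of many observations.

Some questions remain. We have not treated $H\ge1$, where there is no fBm to serve as a reference law. The tests of Theorem \ref{TH4} reach the envelope at a prescribed alternative, and we do not claim that one test reaches it everywhere. We have not studied the law of the maximizer of $L$ in $\lambda$. Finally, Theorem \ref{TH1} supplies the transformation needed to extend the likelihood analysis of \cite{KL} to the tempered Vasicek model of \cite{MRD}.

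\section*{Appendix A. Technical lemmas}

Let $\DD(J)$ be the space of real smooth functions with compact support in the interior of $J$.

\begin{lemma}\label{LEMA1}
Let $J$ be a compact interval and $\lambda\ge0$.
\begin{itemize}
\item[]{\rm\textbf{(i)}} On a bounded subset of $\HH(J)$, the transforms are locally uniformly bounded and satisfy $\abs{F(i\omega)}\le c(1+\abs\omega)$.
\item[]{\rm\textbf{(ii)}} On $\HH(J)$, the norm $\norm\cdot_\lambda$ is equivalent to the Sobolev norm, and the form $\langle\cdot,\cdot\rangle_\lambda-\langle\cdot,\cdot\rangle_0$ is compact.
\item[]{\rm\textbf{(iii)}} Both $\DD(J)$ and the step functions are dense in $\HH(J)$. The operator $\partial_p$ preserves $\HH(J)$ and $\DD(J)$.
\item[]{\rm\textbf{(iv)}} If $F$ is the transform of a distribution supported in $J$ and $F(r)=0$ for some $r\in\R$, then $F/(p-r)$ is also such a transform. It lies in $\DD(J)$ if $F$ does.
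\end{itemize}
\end{lemma}

\begin{proof}
For (i), write $F(p)$ as the action of $f$ on $\chi(x)e^{px}$, where $\chi$ is a smooth cutoff equal to $1$ near $J$.

By (i), a weakly null sequence in $\HH(J)$ has transforms that tend to zero locally uniformly. The difference $w_\lambda-(1+\omega^2)^{1/2-H}$ is locally integrable and is $o(\abs\omega^{1-2H})$ at infinity, so it defines a compact form. Hence $\langle\cdot,\cdot\rangle_\lambda$ is represented by the identity plus a compact operator. This operator is injective, and thus invertible. This proves (ii).

The density of $\DD(J)$ follows by dilation and mollification. A smooth function is an $L^2$-limit of step functions with uniformly bounded variation, and these converge in every Sobolev space of order less than $1/2$. The operator $\partial_p$ is multiplication by $x$. This proves (iii).

For (iv), note that $e^{rx}f$ has integral zero, so one of its primitives is supported in the convex hull of the support of $f$. This primitive, multiplied by $-e^{-rx}$, has transform $F/(p-r)$.
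\end{proof}

\begin{lemma}\label{LEMA2}
Near the origin, \eqref{PIII}--\eqref{init} has exactly one solution. It has the series form stated in Lemma \ref{LEM1}.
\end{lemma}

\begin{proof}
Put $y=aA$, $v=a^{1-2H}Z$, $\xi=a^{2-2H}$ and $\eta=a^{2H}$. The system becomes
\begin{align*}
aA'+(2-2H)A&=N_1:=1-\xi A^2(\eta+2Z),\\
aZ'&=N_2:=2\eta(\xi AZ-s)+2\xi AZ^2 .
\end{align*}
Together with \eqref{init}, it is equivalent to
\begin{equation*}
A(a)=\int_0^1t^{1-2H}N_1(ta)\,dt,\qquad Z(a)=v_0+\int_0^1N_2(ta)\,\frac{dt}t .
\end{equation*}
Every term of $N_1-1$ and $N_2$ carries a factor $\xi$ or $\eta$. So on a short interval $(0,a_0]$ the right hand side is a contraction of the unit ball, in the supremum norm, centered at $(1/(2-2H),v_0)$. The same holds for bounded holomorphic functions of $(\xi,\eta)$ on a small bidisc, with $ta$ replaced by $(t^{2-2H}\xi,t^{2H}\eta)$. The first contraction gives uniqueness and the second gives the series.
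\end{proof}

\section*{Appendix B. Computation of the kernels}

We work on $[-a,a]$ and write $\HH_a$, $\DD_a$ for the corresponding spaces. For functions on the imaginary axis, $F_1\equiv F_2$ means that $\langle F_1-F_2,G\rangle_\lambda=0$ for all $G\in\DD_a$. This relation is preserved under multiplication by $p$. By the density of $\DD_a$,
\begin{equation}\label{vanish}
F\in\HH_a\ \text{ and }\ F\equiv0\quad\Longrightarrow\quad F=0 .
\end{equation}

\subsection*{B1. The reproducing kernel}

For $n\ge0$, let
\begin{equation*}
\JJ_n(p)=\sqrt\pi\left(\frac a2\right)^{1/2-H}\sum_{j\ge0}\frac{(ap/2)^{2j}}{j!\,\Gamma(j+n+1-H)} .
\end{equation*}
By Poisson's integral \cite[10.32.2]{NIST}, $\JJ_n$ is the transform of
\begin{equation}\label{poisson}
\frac1a\left(\frac a2\right)^{1/2-H}\frac{(1-z^2)_+^{n-1/2-H}}{\Gamma(n+1/2-H)},\qquad z=\frac xa .
\end{equation}
For $n=0$ this distribution is defined by analytic continuation in $H$. The series give
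\begin{equation}\label{bessel}
\partial_p\JJ_n=\frac{a^2p}2\JJ_{n+1},\qquad \frac{a^2p^2}4\JJ_{n+2}=\JJ_n-(n+1-H)\JJ_{n+1}.
\end{equation}
Put $C^0=\JJ_0$ and $S^0=\frac{ap}2\JJ_1$. Both are $\OO(\abs\omega^{H-1/2})$ as $p=i\omega$ tends to infinity, and both are asymptotic to $\frac12r^{H-1/2}e^{ar}$ as $p=r\to+\infty$. By \eqref{bessel},
\begin{equation}\label{sys0}
\partial_pC^0=aS^0,\qquad \partial_pS^0=aC^0-(1-2H)S^0/p .
\end{equation}

Our starting point is the identity behind the martingale of \cite{MG,NVV},
\begin{equation}\label{molchan}
\langle 2C^0(0)S^0/p,\,G\rangle_0=G(0),\qquad G\in\DD_a .
\end{equation}
It is a restatement of the Weber--Schafheitlin integral \cite[10.22.56]{NIST}
\begin{equation*}
\int_0^\infty\omega^{-H}J_{1-H}(a\omega)\cos(\omega x)\,d\omega=2^{-H}a^{H-1}\Gamma(1-H),\qquad\abs x<a .
\end{equation*}
Replacing $G$ by $pG$ in \eqref{molchan} shows that $S^0\equiv0$ for $\lambda=0$. By \eqref{sys0} and an integration by parts, $a\langle C^0,G\rangle_0=\langle S^0,\partial_pG\rangle_0$. So $C^0\equiv0$ for $\lambda=0$ as well.

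For $\lambda>0$ and $G\in\DD_a$ we therefore have
\begin{equation*}
\langle C^0,G\rangle_\lambda=\frac1{2\pi}\int C^0(i\omega)G(-i\omega)(w_\lambda-w_0)\,d\omega .
\end{equation*}
This functional of $G$ is bounded on $\HH_a$, since $w_\lambda/w_0-1=\OO(\omega^{-2})$ at infinity. The same holds for $S^0$. By the Riesz theorem and \eqref{vanish}, there are unique functions $C=C_{a,\lambda}$ and $S=S_{a,\lambda}$ such that
\begin{equation*}
C-C^0\in\HH_a,\qquad S-S^0\in\HH_a,\qquad C\equiv S\equiv0 .
\end{equation*}
By uniqueness, $C$ is even, $S$ is odd, and
\begin{equation}\label{scale}
(C,S)_{a,\lambda}(p)=a^{1/2-H}(C,S)_{1,\lambda a}(ap).
\end{equation}
The map $\lambda\mapsto(1+\omega^2)(w_\lambda/w_1-1)$ is smooth from $(0,\infty)$ to $L^\infty$. Hence $C-C^0$ and $S-S^0$ are smooth in $\lambda>0$ with values in $\HH_a$. By \eqref{scale}, $C$ and $S$ are smooth in $(a,\lambda,p)$.

For $\lambda\le1$ we have $\int\abs{w_\lambda-w_0}=c\lambda^{2-2H}$, and $\abs{w_\lambda/w_0-1}\le c\lambda^2\omega^{-2}$ on $\abs\omega\ge1$. So the forms $\langle\cdot,\cdot\rangle_\lambda$ converge in norm as $\lambda\downarrow0$, and
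\begin{equation}\label{small}
\norm{C-C^0}_0+\norm{S-S^0}_0\le c\lambda^{2-2H}\qquad(a=1,\ \lambda\le1).
\end{equation}

\begin{lemma}\label{LEMB1}
For $\lambda\geq0$, the reproducing kernel of $(\HH_a,\norm\cdot_\lambda)$ is
\begin{equation}\label{CD}
\KK(p,r)=2\,\frac{S(p)C(r)+C(p)S(r)}{p+r}.
\end{equation}
Moreover, $C>0$ on $[0,\infty)$ and $S>0$ on $(0,\infty)$.
\end{lemma}

\begin{proof}
Let $\widetilde\KK$ be the right hand side and $\KK$ the true kernel. By Lemma \ref{LEMA1}(iv), $\widetilde\KK(\cdot,r)\in\HH_a$. If $G\in\DD_a$ and $G(r)=0$, then $G=(p-r)G_1$ with $G_1\in\DD_a$, and
\begin{equation*}
\langle\widetilde\KK(\cdot,r),G\rangle_\lambda=-2\langle C(r)S+S(r)C,\,G_1\rangle_\lambda=0 .
\end{equation*}
Hence $\widetilde\KK(\cdot,r)=\tau(r)\KK(\cdot,r)$ for some number $\tau(r)$. Both kernels are symmetric and $\KK>0$ near the diagonal, so $\tau$ is constant. For $\lambda=0$, \eqref{molchan} gives $\tau=1$. Denote the kernel in this case by $\KK^0$.

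Let $\lambda>0$ and $r\to+\infty$. Then $\abs{C(r)-C^0(r)}\le c\,\KK^0(r,r)^{1/2}=o(C^0(r))$, and likewise for $S$. Thus $\widetilde\KK(r,r)\sim\KK^0(r,r)$.

On the other hand, by Lemma \ref{LEMA1}(ii), $\KK(\cdot,r)=(I+\mathcal A)\KK^0(\cdot,r)$ for a compact operator $\mathcal A$. The unit vectors $\KK^0(\cdot,r)/\KK^0(r,r)^{1/2}$ tend weakly to zero, as one sees by pairing them with $\DD_a$. So $\KK(r,r)\sim\KK^0(r,r)$ too, and $\tau=1$.

Finally, $2C(r)S(r)/r=\KK(r,r)>0$ for all $r\geq0$, and $C$, $S$ are positive for large $r$.
\end{proof}

\subsection*{B2. The differential equations}

In this subsection and the next, everything is evaluated at $\lambda=1$. We define functions $y(a)$ and $v(a)$ from $C$ and $S$, and then show that they are those of Lemma \ref{LEM1}. Put
\begin{equation*}
y=\frac{S(1)}{C(1)}>0,\qquad D=\frac Sp,\qquad U=\frac{pS-yC}{p^2-1},\qquad V=\frac{ypC-S}{p^2-1}.
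\end{equation*}
The last three functions belong to $\HH_a$, and
\begin{equation}\label{pUV}
pU=S-V,\qquad pV=yC-U .
\end{equation}
By \eqref{CD}, $\KK(p,\pm1)=2C(1)(U\pm V)$. Hence, for $G\in\HH_a$,
\begin{equation}\label{UV}
\langle U,G\rangle_1=\frac{G(1)+G(-1)}{4C(1)},\qquad \langle V,G\rangle_1=\frac{G(1)-G(-1)}{4C(1)} .
\end{equation}

The functional $G\mapsto\langle C/(1-p^2),G\rangle_1$ on $\DD_a$ vanishes on odd functions. It also vanishes on even functions with $G(1)=0$, since these are divisible by $1-p^2$. It is therefore a multiple of $\langle U,\cdot\rangle_1$. The same argument applies to $S$ with the parities exchanged. So there are numbers $v$ and $\mb$ such that
\begin{equation}\label{defv}
\frac{2sC}{1-p^2}\equiv vU,\qquad \frac{2sS}{1-p^2}\equiv\mb V .
\end{equation}
By \eqref{pUV}, $pU\equiv-V$ and $pV\equiv-U$. Thus $2sU=2s(yC-pS)/(1-p^2)\equiv(vy+\mb)U$. This gives $\mb=2s-m$, where $m=vy$.

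\begin{lemma}\label{LEMB2}
With $q=(m+1/2-H)/a$, we have
\begin{align}
\partial_\lambda C&=vU, & \partial_\lambda S&=\mb V,\label{dl}\\
\partial_pC&=aS+vV, & \partial_pS&=aC-2\gamma D+\mb U,\label{dp}\\
\partial_aC&=qC+pS, & \partial_aS&=pC-qS.\label{da}
\end{align}
The pair $(y,v)$ solves \eqref{PIII}--\eqref{init} on $(0,\infty)$.
\end{lemma}

\begin{proof}
At $\lambda=1$ and $p=i\omega$ we have $\partial_\lambda w_\lambda=-2sw_1/(1-p^2)$. Differentiating $\langle C,G\rangle_\lambda=0$ gives $\partial_\lambda C\equiv2sC/(1-p^2)\equiv vU$. Both $\partial_\lambda C$ and $vU$ lie in $\HH_a$, so they are equal by \eqref{vanish}. The same argument for $S$ completes \eqref{dl}.

For $F=C$ or $F=S$, integrating $\langle F,\partial_pG\rangle_1=0$ by parts gives
\begin{equation*}
\partial_pF+\frac{2\gamma}pF+\frac{2sp}{1-p^2}F\equiv0 .
\end{equation*}
If $\gamma=1$, then $C/p\equiv0$: its pairing with an even $G$ vanishes by parity, and an odd $G$ is divisible by $p$. So \eqref{defv} yields $\partial_pC\equiv vV$ and $\partial_pS\equiv-2\gamma D+\mb U$. In each equation of \eqref{dp}, the difference of the two sides is thus $\equiv0$. It belongs to $\HH_a$ by \eqref{sys0}, so it vanishes.

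By \eqref{scale}, the operator $a\partial_a$ acts on $C$ and $S$ as $1/2-H+p\partial_p+\partial_\lambda$. Substituting \eqref{dl}, \eqref{dp} and \eqref{pUV}, and using $2s-2\gamma=2H-1$, we obtain \eqref{da}. In particular,
\begin{equation}\label{dK}
\partial_a\KK(p,r)=2\left[C(p)C(r)+S(p)S(r)\right].
\end{equation}

At $p=1$, \eqref{da} gives $y'=1-y^2-2qy$, which is the first equation of \eqref{PIII}. Next, $v=\partial_\lambda C(0)/(yC(0))$ is smooth in $a$. The odd part of \eqref{dK} at $r=1$ gives $\partial_aV=yS-(q+y)V$. The identity $\partial_a(aS+vV)=\partial_p(qC+pS)$ then reduces to
\begin{equation*}
\left[v'-v(q+y)\right]V=\left[qv-\mb\right]V .
\end{equation*}
Since $V\ne0$, we get $v'=2qv+2(m-s)$. This is the second equation of \eqref{PIII}.

It remains to check \eqref{init}. Let $a\downarrow0$. By \eqref{small}, $(C,S)_{1,a}\to(C,S)_{1,0}$ locally uniformly. By \eqref{scale},
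\begin{equation*}
\frac ya=\frac{S_{1,a}(a)}{a\,C_{1,a}(a)}\longrightarrow\frac{\partial_pS_{1,0}(0)}{C_{1,0}(0)}=\frac1{2-2H}.
\end{equation*}
Take an even $G\in\DD_1$ with $G(0)=1$, and pair the first relation of \eqref{defv} with $G(ap)$. By \eqref{UV} and \eqref{scale},
\begin{equation*}
\frac{v\,G(a)}{a^{1-2H}}=\frac{2s}\pi\,C_{1,a}(a)\int_\R(C_{1,a}G)(ia\omega)\,\frac{w_1(\omega)}{1+\omega^2}\,d\omega .
\end{equation*}
By Lemma \ref{LEMA1}(i), $C_{1,a}G$ is bounded on the imaginary axis uniformly in $a\leq1$. Also,
\begin{equation*}
C_{1,0}(0)^2=\frac{2^{2H-1}\pi}{\Gamma(1-H)^2},\qquad\int_\R\frac{w_1(\omega)}{1+\omega^2}\,d\omega=\frac{\Gamma(\gamma+1/2)\Gamma(H)}{\Gamma(s+1)} .
\end{equation*}
Dominated convergence gives $v/a^{1-2H}\to v_0$.
\end{proof}

Lemmas \ref{LEMA2} and \ref{LEMB2} together prove Lemma \ref{LEM1}.

\subsection*{B3. The series expansions}

\begin{lemma}\label{LEMB3}
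Let $c_n$ and $d_n$ be given by \eqref{rec}. The series $\sum c_nu^n/n!$ and $\sum d_nu^n/n!$ are entire in $u$, and
\begin{equation}\label{series}
C=\sum_{n\ge0}c_n\JJ_n,\qquad D=\frac a2\sum_{n\ge0}d_n\JJ_{n+1},\qquad S=\frac1a\sum_{n\ge0}d_n\,\partial_p\JJ_n .
\end{equation}
\end{lemma}

\begin{proof}
Write $\check F$ for the distribution with transform $F$. Then $\partial_p$ corresponds to multiplication by $x$, and $p$ to $-\partial_x$. Put $E=D-U$ and $E_*=V-yU$. From \eqref{dp} and \eqref{pUV},
\begin{align*}
(x-a)(\check C+\check S)&=(2H-1)\check D-2s\check E+v\check E_*,\\
(x+a)(\check C-\check S)&=v\check V+2\gamma\check D-\mb\check U,
\end{align*}
and
\begin{equation*}
\check D'=-\check S,\qquad \check E'=-\check V,\qquad \check E_*'=-y(\check C-\check S)+\check U-y\check V .
\end{equation*}
So on $(-a,a)$ the vector $(\check D,\check E,\check E_*)$ solves a linear system with rational coefficients, whose only finite singularities are $\pm a$.

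In a neighborhood of $x=a$, these equations show that $\check E'$ and $\check E_*'$ have Sobolev regularity $1/2-H>-1/2$. Hence $\check E$ and $\check E_*$ are continuous there. They vanish for $x>a$, so they tend to $0$ as $x\uparrow a$.

The vector $(\check D,\check E/(x-a),\check E_*/(x-a))$ solves a system with a simple pole at $a$. The residue matrix is diagonalizable with eigenvalues $1/2-H$, $-1$, $-1$. The eigenspace of $-1$ consists of the vectors whose first coordinate is zero. By the Frobenius theory \cite[Chapter 4]{CL}, one solution equals $(a-x)^{1/2-H}$ times a holomorphic function. Two further solutions are asymptotic to $(x-a)^{-1}$ times a basis of that eigenspace. These two are excluded by the previous paragraph, so our vector is a multiple of the first solution.

By parity, $\check D$ and $\check E$ behave in the same way at $-a$, and there are no other finite singularities. So on $(-a,a)$ the functions $\check D/(1-z^2)^{1/2-H}$ and $\check E/(1-z^2)^{3/2-H}$ are restrictions of even entire functions. They are therefore entire functions of $1-z^2$.

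Now $(1-z^2)_+^{1/2-H}$ times a smooth function belongs to $\HH_a$, and $\HH_a$ contains no nonzero distribution supported in $\{-a,a\}$. So these descriptions of $\check D$ and $\check E$ hold on the whole line. By \eqref{poisson},
\begin{equation*}
D=\frac a2\sum_{n\ge0}d_n\JJ_{n+1},\qquad E=\frac{a^2y}4\sum_{n\ge0}e_n\JJ_{n+2}
\end{equation*}
for some coefficients whose exponential generating functions are entire. By \eqref{bessel}, $S=pD$ has the expansion stated in \eqref{series}. Its terms with $n\ge1$ sum to an element of $\HH_a$. Since $S-S^0\in\HH_a$, while $S^0\notin\HH_a$ by \eqref{vanish}, we have $d_0=1$.

As $V=pE$, the relations \eqref{pUV} and \eqref{dp} become
\begin{gather*}
(p^2-1)E=yC-D,\qquad \partial_pC=p\,(aD+vE),\\
p\,\partial_pD+(1+2\gamma)D=aC+\mb(D-E).
\end{gather*}
The first one, with \eqref{bessel}, shows that $C$ has an expansion $\sum c_n\JJ_n$ of the same type. By \eqref{poisson}, such expansions have unique coefficients. Comparing them in the three relations, with coefficients of negative index set to zero, gives
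\begin{gather*}
e_n-(n-H)e_{n-1}-\frac{a^2}4e_{n-2}=c_n-\frac a{2y}d_{n-1},\qquad c_n=d_n+\frac m2e_{n-1},\\
2d_{n+1}+2(s-n)d_n=2c_{n+1}+\mb\left(d_n-\frac{ay}2e_{n-1}\right).
\end{gather*}
The first two equations give $c_0=e_0=1$ and $e_n-d_n=r_n$. The third then reads $2nd_n=\frac12ay\mb\,e_{n-1}-mr_n$. This is the recursion \eqref{rec}.
\end{proof}

\subsection*{B4. Proof of Lemma \ref{LEM2}}

Let $\lambda\geq0$ be arbitrary and put $a=t/2$. By \eqref{scale}, formulas \eqref{da}, \eqref{dK} and \eqref{series} remain valid if $m$, $c_n$ and $d_n$ are evaluated at $\lambda a$. For $\lambda=0$ they follow from \eqref{sys0} and \eqref{scale}. Define
\begin{equation*}
P_t^\lambda(p)=e^{ap}\left(C_{a,\lambda}(p)+S_{a,\lambda}(p)\right).
\end{equation*}
Multiplication by $e^{ap}$ is an isometry of $\HH_a$ onto $\HH[0,t]$, so $K_t(p,r)=e^{a(p+r)}\KK(p,r)$.

{\rm\textbf{(i)}} By \eqref{CD} and \eqref{dK}, $\partial_tK_t(p,r)=P_t^\lambda(p)P_t^\lambda(r)$. By \eqref{scale} and \eqref{small}, $K_t(p,r)=\OO(t^{2-2H})$ as $t\downarrow0$. This gives the integral formula.

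Next, $\partial_a\log C(0)=q$, and $C(0)/C^0(0)\to1$ as $a\downarrow0$. Hence $P_t^\lambda(0)=C(0)=\rho_\lambda(t)$. Finally, $K_t(0,0)=2C(0)D(0)$. For $\lambda=1$, \eqref{dp} at $p=0$ gives $(1+2\gamma)D(0)=(a+\mb y)C(0)$. The formula for $K_t(0,0)$ follows by scaling.

{\rm\textbf{(ii)}} We have $\KK(p,0)=2C(0)D(p)$. Inverting \eqref{series} by means of \eqref{poisson} and shifting by $a$ gives \eqref{g} and \eqref{beta}, together with their convergence. By \eqref{scale} and \eqref{small}, $\Vert P_t^0-P_t^\lambda\Vert_0^2\le c\,a^{-1}(\lambda a)^{4-4H}$ as long as $\lambda a$ stays bounded.

{\rm\textbf{(iii)}} Smoothness was shown in B1. By \eqref{scale}, the quantity $\lambda\Vert\partial_\lambda P_t^\lambda\Vert_\lambda^2$ depends only on $\lambda t$, so we take $\lambda=1$. By \eqref{dl} and parity, it equals $v^2\norm U_1^2+\mb^2\norm V_1^2$.

By \eqref{pUV}, $U(1)+V(1)=S(1)$. Put $\varpi=(U(1)-V(1))/S(1)$. Then \eqref{UV} gives
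\begin{equation*}
\norm U_1^2=\frac y4(1+\varpi),\qquad\norm V_1^2=\frac y4(1-\varpi).
\end{equation*}
This proves the formula for the norm, and shows that $\abs\varpi\le1$.

In the rest of the proof all functions are evaluated at $p=1$. By l'H\^opital's rule and \eqref{dp},
\begin{equation*}
U-V=\partial_pS-y\,\partial_pC=a(C-yS)-2\gamma S+\mb U-mV .
\end{equation*}
Dividing by $S$ gives the second relation of \eqref{varpi}. The even and odd parts of \eqref{dK} at $r=1$ give
\begin{equation*}
\partial_a\left[CS(1+\varpi)\right]=2C^2,\qquad\partial_a\left[CS(1-\varpi)\right]=2S^2 ,
\end{equation*}
and the first relation of \eqref{varpi} follows. As $a\downarrow0$, $CS$ is of exact order $a^{2-2H}$ and $S^2$ is of order $a^{3-2H}$. Integrating the last equation gives $1-\varpi=\OO(a^2)$. \qed

\begin{thebibliography}{99}

\bibitem{AB} Y. Y. Atas and E. Bogomolny. Painlev\'e solution of an integral equation. arXiv:1109.4787, 2011.

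\bibitem{AMS} E. Azmoodeh, Y. Mishura and F. Sabzikar. How does tempering affect the local and global properties of fractional Brownian motion? {\em J. Theoret. Probab.}, 35, 2022.

\bibitem{BDS} B. C. Boniece, G. Didier and F. Sabzikar. Tempered fractional Brownian motion: wavelet estimation, modeling and testing. {\em Appl. Comput. Harmon. Anal.}, 51, 2021.

\bibitem{CCK} C. Cai, P. Chigansky and M. Kleptsyna. Mixed Gaussian processes: a filtering approach. {\em Ann. Probab.}, 44, 2016.

\bibitem{CIK} T. Claeys, A. Its and I. Krasovsky. Emergence of a singularity for Toeplitz determinants and Painlev\'e V. {\em Duke Math. J.}, 160, 2011.

\bibitem{CL} E. A. Coddington and N. Levinson. {\em Theory of Ordinary Differential Equations}. McGraw-Hill, 1955.

\bibitem{Co} J.-F. Coeurjolly. Estimating the parameters of a fractional Brownian motion by discrete variations of its sample paths. {\em Stat. Inference Stoch. Process.}, 4, 2001.

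\bibitem{DZ} K. Dzhaparidze and H. van Zanten. Krein's spectral theory and the Paley--Wiener expansion for fractional Brownian motion. {\em Ann. Probab.}, 33, 2005.

\bibitem{EN} M. El Omari and S. Nadarajah. Two approaches of estimation for a tempered fractional Brownian motion with drift. arXiv:2611.20023, 2026.

\bibitem{ERS} G. Elliott, T. J. Rothenberg and J. H. Stock. Efficient tests for an autoregressive unit root. {\em Econometrica}, 64, 1996.

\bibitem{Gl} E. G. Gladyshev. A new limit theorem for stochastic processes with Gaussian increments. {\em Theory Probab. Appl.}, 6, 1961.

\bibitem{Hi} M. Hitsuda. Representation of Gaussian processes equivalent to Wiener process. {\em Osaka J. Math.}, 5, 1968.

\bibitem{IL} J. Istas and G. Lang. Quadratic variations and estimation of the local H\"older index of a Gaussian process. {\em Ann. Inst. H. Poincar\'e Probab. Statist.}, 33, 1997.

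\bibitem{KL} M. L. Kleptsyna and A. Le Breton. Statistical analysis of the fractional Ornstein--Uhlenbeck type process. {\em Stat. Inference Stoch. Process.}, 5, 2002.

\bibitem{La} G. E. Latta. The solution of a class of integral equations. {\em J. Rational Mech. Anal.}, 5, 1956.

\bibitem{LS} R. S. Liptser and A. N. Shiryaev. {\em Statistics of Random Processes I}. Springer, second edition, 2001.

\bibitem{MSB} K. Macioszek, F. Sabzikar and K. Burnecki. Testing of tempered fractional Brownian motions. arXiv:2504.11906, 2025.

\bibitem{Ma} A. P. Magnus. Painlev\'e-type differential equations for the recurrence coefficients of semi-classical orthogonal polynomials. {\em J. Comput. Appl. Math.}, 57, 1995.

\bibitem{MS} M. M. Meerschaert and F. Sabzikar. Tempered fractional Brownian motion. {\em Statist. Probab. Lett.}, 83, 2013.

\bibitem{MRD} Y. Mishura, K. Ralchenko and O. Dehtiar. Asymptotic properties of parameter estimators in Vasicek model driven by tempered fractional Brownian motion. arXiv:2406.02800, 2024.

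\bibitem{MG} G. M. Molchan and Yu. I. Golosov. Gaussian stationary processes with asymptotic power spectrum. {\em Soviet Math. Dokl.}, 10, 1969.

\bibitem{My} J. M. Myers. Wave scattering and the geometry of a strip. {\em J. Math. Phys.}, 6, 1965.

\bibitem{NVV} I. Norros, E. Valkeila and J. Virtamo. An elementary approach to a Girsanov formula and other analytical results on fractional Brownian motions. {\em Bernoulli}, 5, 1999.

\bibitem{NIST} F. W. J. Olver, D. W. Lozier, R. F. Boisvert and C. W. Clark, editors. {\em NIST Handbook of Mathematical Functions}. Cambridge University Press, 2010.

\bibitem{SS} F. Sabzikar and D. Surgailis. Tempered fractional Brownian and stable motions of second kind. {\em Statist. Probab. Lett.}, 132, 2018.

\bibitem{So} T. Sottinen. On Gaussian processes equivalent in law to fractional Brownian motion. {\em J. Theoret. Probab.}, 17, 2004.

\bibitem{vZ} H. van Zanten. When is a linear combination of independent fBm's equivalent to a single fBm? {\em Stochastic Process. Appl.}, 117, 2007.

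\end{thebibliography}

\end{document}
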